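# Goodness-of-fit Testing with Functional Predictors via Projection Averaging at a Single Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-averaging tests sum, over all triples of observations, the angle that two predictors subtend at a third. We ask whether the sum over the third point, the vertex, is needed. For a Euclidean predictor with a positive density, every finite set of vertices misses some alternative entirely. For fully observed functional predictors the answer changes. If the law of the predictor charges no finite-dimensional subspace, each alternative is detected by almost every vertex at which the model is wrong. Under the same condition, with probability at least $1-(1-q)^m$, $m$ random vertices simultaneously detect all alternatives that affect more than a fraction $q$ of the population. If the projections on an infinite-dimensional space of directions are nondegenerate and have kurtosis at most $M_0$, one random vertex detects all alternatives with probability at least $3/M_0$. Both bounds are sharp. For Gaussian predictors with eigenvalues of order $j^{-b}$, $b>1$, the smallest signal that a fixed number of random vertices receives from a Lipschitz alternative of size $\epsilon$ is $\exp(-\epsilon^{-1+o(1)})$, whatever the value of $b$.

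**Keywords:** Cramér–Wold theorem; Generalized functional linear models; Model checking; Projection averaging; Radial projection

## 1. Introduction

Many regression problems relate a scalar response $Y$ to a curve $X$ in a real separable Hilbert space $H$, such as $L^2[0,1]$. The generalized functional linear model with link $F$ asserts that

$$H_0:\quad E\{Y\mid X\}=F(\alpha_0+\langle X,\beta_0\rangle)\ \text{ a.s. for some }(\alpha_0,\beta_0).$$

Chen, Zhang, Zhang and Liang (2025) check $H_0$ against its negation $H_1$ by averaging

$$\hat e_i\hat e_j\,\mathrm{Ang}(X_i-X_k,\;X_k-X_j)$$

over all triples, where the $\hat e_i$ are residuals and the curves are represented by principal components. The third observation plays a different role from the other two. It carries no residual and serves only as the vertex of the angle.

The same average over vertices appears in Escanciano (2006), Zhu et al. (2017) and Kim et al. (2020) for vectors, and in García-Portugués et al. (2014) and Lai et al. (2021) for curves. It looks indispensable. From one vertex $z$, only the direction of $X-z$ is visible, and the distance is lost. Equivalently, the Cramér–Wold theorem uses all half-spaces, while one vertex supplies only those whose boundary contains $z$. We ask how many vertices are needed when the predictor is a curve.

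Two lines of earlier work are closest. Cuesta-Albertos et al. (2007, 2019) showed that, under a Carleman moment condition, one random *direction* almost surely detects a given alternative. Their exceptional set depends on the alternative, and each direction misses some alternatives. Lyons (2020), following Schneider (1970) and Rubin (1999), showed that angles determine a measure on a finite-dimensional sphere when no antipodal cancellation occurs. This applies to a vertex placed *outside* the affine space of the data, which is in effect how Li and Zhang (2020) and Zhang and Zhu (2024) obtain statistics of quadratic cost. We know of no earlier identification result for finitely many vertices drawn from the predictor's own law.

This paper shows that in infinite dimension such vertices often suffice, and gives sharp bounds on when they fail. The most general result needs no moment or density condition. Unlike a random direction, a single random vertex can detect all alternatives at once. For Gaussian predictors with polynomial eigenvalue decay, we also find the exact exponent of the worst-case signal over Lipschitz alternatives.

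Section 2 defines the statistic and lists the conditions. Section 3 states the results, and Section 4 gives the examples that show sharpness. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Testing with finitely many vertices

### 2.1. The signal at a vertex and the test statistic

Let $\mu$ be the law of $X$, and let $\|\cdot\|_r$ denote $L^r$ norms. Put $u(x)=x/\|x\|$, $u(0)=0$, and $\mathrm{Ang}(x,y)=\arccos\langle u(x),u(y)\rangle$.

Let $(\tilde\alpha,\tilde\beta)$ be the target of the fitting method, equal to the true parameter under $H_0$. Set

$$e=Y-F(\tilde\alpha+\langle X,\tilde\beta\rangle),\qquad f(x)=E\{e\mid X=x\}.$$

Then $f=0$ under $H_0$ and $f\neq0$ under $H_1$. For any $f\in L^1(\mu)$ and $z\in H$, define the *signal*

$$Q_z(f)=E\{f(X_1)f(X_2)\,\mathrm{Ang}(X_1-z,\;z-X_2)\},$$

where $X_1,X_2$ are independent copies of $X$. The full projection average is $\int Q_z(f)\,d\mu(z)$. If $H=\mathbb R^p$, $\mu\{z\}=0$ and $\gamma\sim N(0,I_p)$, Escanciano's formula (Lemma 1 in Chen et al., 2025) gives

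$$Q_z(f)=2\pi\,E_\gamma\big[E_X\{f(X)I(\langle\gamma,X-z\rangle\le0)\}\big]^2.\tag{1}$$

The next proposition is the Hilbert-space form of the antipodal principle mentioned above.

**Proposition 1.** *There are constants $a_k\ge k^{-2}$ such that*

$$Q_z(f)=\frac\pi2\{Ef(X)\}^2+\sum_{k\ \mathrm{odd}}a_k\big\|E\{f(X)\,u(X-z)^{\otimes k}\}\big\|^2.\tag{2}$$

*Moreover, $Q_z(f)=0$ if and only if the image of $f\,d\mu$ under $x\mapsto u(x-z)$ is symmetric and has total mass zero.*

We say that $z$ *detects* $f$ if $Q_z(f)>0$. The *blind fraction* of a set of vertices is

$$\mathrm{bl}(z_1,\dots,z_m)=\sup\{\mu(f\ne0):\ f\in L^1(\mu),\ Q_{z_1}(f)=\dots=Q_{z_m}(f)=0\}.$$

The vertices are *omnibus* if their blind fraction is zero. The set $\{\mathrm{bl}>q\}$ is the projection of a Borel subset of $H^m\times L^1(\mu)$, so it is universally measurable.

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. Let $Z_1,\dots,Z_m$ be further independent curves with law $\mu$, for instance $m$ observations set aside. The number $m$ is fixed. The test statistic is

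$$T_{n,m}=\frac1{mn(n-1)}\sum_{k=1}^m\sum_{i\ne j}\hat e_i\hat e_j\,\mathrm{Ang}(X_i-Z_k,\;Z_k-X_j).$$

It uses $O(n^2)$ angles, computed from the untruncated curves.

### 2.2. Conditions on the predictor and the fit

Each result below names the assumptions it uses.

**Assumption 1.** $\mu(V)=0$ for every finite-dimensional subspace $V$ of $H$.

**Assumption 2.** There are a constant $M_0$ and an infinite-dimensional linear subspace of $H$ whose nonzero elements $\beta$ satisfy

$$0<E\langle X,\beta\rangle^4\le M_0\{E\langle X,\beta\rangle^2\}^2<\infty .$$

This follows from Assumptions 2 and 4 of Chen et al. (2025), with the same $M_0$.

**Assumption 3.** $X=W+SG$, where $G$ has independent coordinates in an orthonormal basis $(\psi_j)$ and its law satisfies Assumption 1. The scalar $S$ is a.s. nonzero, and $W$ lies in a fixed finite-dimensional subspace. The pair $(W,S)$ may depend on $G$ in any way.

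**Assumption 4.** $X=\sum_j\lambda_j^{1/2}\xi_j\psi_j$, where $(\psi_j)$ is an orthonormal basis, the $\xi_j$ are i.i.d. $N(0,1)$, and the $\lambda_j$ are nonincreasing with $\lambda_j\asymp j^{-b}$ for some $b>1$.

**Assumption 5.** $Ee^2$ is bounded in $n$, and the critical values $c_n>0$ satisfy $c_n\to0$, $\sqrt n\,c_n\to\infty$ and $n^{-1}\sum_i|\hat e_i-e_i|=o_P(c_n)$.

## 3. Detection and asymptotic properties

The first theorem uses only the infinite dimensionality of the predictor.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) For every $f\in L^1(\mu)$, we have $Q_z(f)>0$ for $\mu$-almost every $z$ with $f(z)\ne0$.*

*(b) For all $m\ge1$ and $q\in[0,1]$,*

$$P\{\mathrm{bl}(Z_1,\dots,Z_m)>q\}\le(1-q)^m .$$

**Remark 1.** The geometric fact behind Theorem 1 is that, for two independent curves, at least one is determined by its direction as seen from the other. This is a measure-theoretic relative of the Sylvester–Gallai theorem, whose quantitative forms say that many collinear triples force low dimension (Barak et al., 2011). The proof uses the radial isotropic position of Forster (2002), which Klartag (2010) treated for measures. Dvir and Hu (2016) applied such changes of coordinates to finite Sylvester–Gallai configurations.

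The second theorem gives conditions under which nothing is missed.

**Theorem 2.**

*(a) Under Assumption 2, $P(Z_1\text{ is omnibus})\ge3/M_0$.*

*(b) Under Assumption 3, $P(Z_1\text{ is omnibus})=1$.*

*(c) If $X$ is centered Gaussian and not identically zero, then $z$ is omnibus if and only if $z$ lies outside the Cameron–Martin space of $X$.*

**Remark 2.** Part (b) covers all Gaussian predictors of infinite rank and their scale mixtures, however heavy the tails. Part (c) rests on the classical description of the Cameron–Martin space through subspaces of full measure (Bogachev, 1998, Section 2.4). For an infinite-rank Gaussian predictor, a raw sample curve is almost surely omnibus. The mean curve never is, and neither is a curve truncated to finitely many population principal components.

We now measure the strength of the signal. Let $\mathcal F_\epsilon$ be the set of 1-Lipschitz functions $f:H\to\mathbb R$ with $\epsilon\le\|f\|_2\le1$, and put

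$$\kappa(\epsilon)=\inf_{f\in\mathcal F_\epsilon}\frac1m\sum_{k=1}^mQ_{Z_k}(f).$$

**Theorem 3.** *Suppose that Assumption 4 holds. For almost every $(Z_1,\dots,Z_m)$ there is $c>0$ such that, for every $\eta>0$ and all sufficiently small $\epsilon$,*

$$\exp(-\epsilon^{-1-\eta})\le\kappa(\epsilon)\le\exp(-c/\epsilon).$$

*The same bounds hold if $f$ is also required to be orthogonal to all continuous affine functions, as it is after a least-squares linear fit.*

These theorems translate into statements about the test.

**Corollary 1.** *Suppose that Assumption 5 holds, and reject $H_0$ when $T_{n,m}>c_n$. Under $H_0$ the rejection probability tends to zero.*

*(a) Against a fixed alternative, the limiting power is at least $1-\mu(f=0)^m$ under Assumption 1, at least $1-(1-3/M_0)^m$ under Assumption 2, and equal to one under Assumption 3.*

*(b) Let Assumption 4 hold, let $c_n=n^{-a}$ with $0<a<1/2$, and let $f=f_n$ vary with $n$. Conditionally on almost every set of vertices, the power tends to one if $f_n\in\mathcal F_{\epsilon_n}$ with $\epsilon_n=(\log n)^{-1+\eta}$ for some $\eta\in(0,1)$. It tends to zero along some sequence $f_n\in\mathcal F_{c'/\log n}$, where $c'>0$ and the sequence depend on the vertices.*

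**Remark 3.** The separation rate of this test is thus $(\log n)^{-1+o(1)}$, and the exponent depends on neither $b$ nor $m$. The undetected sequence has signal at most $n^{-2}$, below even the $1/n$ scale of a degenerate $U$-statistic.

## 4. Examples

Let $\xi_j$ be i.i.d. $N(0,1)$, let $(\psi_j)$ be an orthonormal basis, and write $G_t=\sum_jt^j\xi_j\psi_j$ for $0<t<1$. Let $S>0$ be independent of these, with $S^2$ gamma distributed with mean one.

**Example 1.** $H=\mathbb R^p$, and $X$ has an almost everywhere positive density.

**Example 2.** $X=SG_\theta$, where $\theta$ is independent and uniform on $(0,1)$. The curves have a random degree of smoothness.

**Example 3.** Fix $M_0>3$ and $q\in(3/M_0,1)$, and choose the gamma shape so that $ES^4\le qM_0/3$. According to an independent coin, $X=SG_{1/2}$ with probability $q$, and $X=G_{1/4}$ otherwise.

**Proposition 2.**

*(a) In Example 1, every finite set of vertices has blind fraction one.*

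*(b) Example 2 satisfies Assumption 1 and gives equality in Theorem 1(b) for all $m$ and $q$.*

*(c) Example 3 satisfies Assumptions 1 and 2, and $Z_1,\dots,Z_m$ are omnibus with probability at most $1-(1-q)^m$. Hence the constant $3/M_0$ cannot be increased.*

In Examples 2 and 3, the vertices fail on the part of the population that is rougher than all of them. Sharpness here refers to the class $L^1(\mu)$ in the definition of the blind fraction.

## 5. Discussion

The sum over vertices is needed for an omnibus test in Example 1, but not for the usual models of functional data. An independent sample curve then acts like a point outside the space of the data. The price is measured by Theorem 3: a fixed number of vertices cannot exploit faster eigenvalue decay to improve the exponent.

The results concern identification and separation. We do not derive a null distribution or justify a bootstrap, and Corollary 1 uses a threshold whose size tends to zero. Curves recorded on a fixed grid are finite-dimensional, so exact omnibus detection is a property of the fully observed limit. We leave open whether $\eta$ can be removed from Theorem 3, and how the rate improves when $m$ grows with $n$.

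## Appendix. Proofs

Throughout, $Z$ is an independent copy of $X$.

### A.1. Proof of Proposition 1 and three lemmas

With $U_i=u(X_i-z)$, the angle in $Q_z(f)$ equals $\pi/2+\arcsin\langle U_1,U_2\rangle$. The arcsine series converges absolutely on $[-1,1]$, with coefficients $a_{2j+1}=\binom{2j}j4^{-j}/(2j+1)\ge(2j+1)^{-2}$. This gives (2).

Let $\nu$ be the image measure. By (2), $Q_z(f)=0$ exactly when the mass and all odd moments of $\nu$ vanish. Since $\nu$ has bounded support, its odd moments vanish exactly when $\nu$ and its reflection have the same Fourier transform, that is, when they are equal. ∎

**Lemma 1.** *Let $E_0\subset E_1$ be Borel sets with $\mu(E_1)=1$ and $z\notin E_1$. Suppose that each $x\in E_0$ is the only point of $E_1$ on the line through $z$ and $x$. Then $Q_z(f)=0$ implies $f=0$ a.e. on $E_0$. In particular, $z$ is omnibus if it lies outside a Borel linear subspace of full measure.*

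*Proof.* Let $C\subset E_0$ be compact, and let $D=u(C-z)$, which is also compact. The points of $E_1$ with direction in $D$ are exactly those of $C$, and no point of $E_1$ has direction in $-D$. Hence $\int_Cf\,d\mu=\nu(D)=\nu(-D)=0$. Inner regularity gives the first claim. For the second, take $E_0=E_1$ to be the subspace. ∎

**Lemma 2.** *Under Assumption 1, for each $\eta>0$ there is a bounded invertible operator $A$ such that $E\langle v,u(AX)\rangle^2\le4\eta$ for all unit vectors $v$.*

*Proof.* Put $U=u(X)$ and fix an integer $k\ge2/\eta$. We first claim that there is $\delta\in(0,1)$ with

$$P\{\mathrm{dist}(U,V)<\delta\}\le\eta/2\quad\text{whenever }\dim V=k.\tag{3}$$

Otherwise there are subspaces $V_n$ violating (3) with $\delta=1/n$. Along a subsequence, orthonormal bases $(v_{in})_{i\le k}$ of $V_n$ converge weakly to vectors $v_i$. With probability at least $\eta/2$, we have $\mathrm{dist}(U,V_n)<1/n$ infinitely often in this subsequence. Along those $n$, the projection $\sum_i\langle U,v_{in}\rangle v_{in}$ tends to $U$ in norm and to $\sum_i\langle U,v_i\rangle v_i$ weakly. So $U\in\mathrm{span}(v_1,\dots,v_k)$ with positive probability, contradicting Assumption 1.

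Consider the positive invertible operators $B\le I$ for which $I-B$ has finite rank. On this set define a variant of Tyler's (1987) functional,

$$\Psi(B)=E\log\langle BU,U\rangle-\eta\log\det B .$$

Write the eigenvalues of $B$ as $e^{-t_i}$ with $t_1\ge t_2\ge\dots\ge0$. Let $V$ be the span of the first $k$ eigenvectors. Then $\langle BU,U\rangle\ge\max\{e^{-t_1},\,e^{-t_{k+1}}\mathrm{dist}(U,V)^2\}$, and (3) gives

$$-E\log\langle BU,U\rangle\le t_{k+1}+2\log(1/\delta)+\eta t_1/2\le\eta\sum_it_i+2\log(1/\delta).$$

Thus $\Psi$ is bounded below. Choose $B$ with $\Psi(B)\le\inf\Psi+\eta$, and let $A=B^{1/2}$. For a unit vector $v$, the operator $B'=A(I-\tfrac12v\otimes v)A$ is admissible and $\det B'=\tfrac12\det B$. Therefore

$$-\eta\le\Psi(B')-\Psi(B)=E\log\{1-\tfrac12\langle v,u(AX)\rangle^2\}+\eta\log2\le-\tfrac12E\langle v,u(AX)\rangle^2+\eta .\qquad∎$$

Given bounded operators $A_1,A_2,\dots$, write $z\prec x$ if $A_dx\ne0$ for all $d$ and $\|A_dz\|/\|A_dx\|\to0$. This relation is Borel, and $z\prec x$ and $x\prec z$ cannot both hold.

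**Lemma 3.** *Suppose that $A_dX\ne0$ a.s. for all $d$, and that*

$$\sum_dE\langle u(A_dX),u(A_dZ)\rangle^2<\infty.\tag{4}$$

*Then for $\mu$-almost every $z$, every $f\in L^1(\mu)$ with $Q_z(f)=0$ vanishes a.e. outside $\{x:z\prec x\}$.*

*Proof.* Let

$$E_1=\{x:\ A_dx\ne0\text{ for all }d,\ \langle u(A_dx),u(A_dz)\rangle\to0\}.$$

For almost every $z$, all $A_dz$ are nonzero, so $z\notin E_1$. Also $\mu(E_1)=1$ for almost every $z$, by (4) and Fubini's theorem.

Suppose that distinct points $x,x'\in E_1$ are collinear with $z$, say $z=ax+(1-a)x'$. Apply $A_d$ and take the inner product with $u(A_dz)$. For some $\delta_d\to0$,

$$\|A_dz\|\le\delta_d\{\|aA_dx\|+\|(1-a)A_dx'\|\}\le\delta_d\{2|a|\,\|A_dx\|+\|A_dz\|\}.$$

Hence $z\prec x$. Lemma 1 now applies with $E_0=E_1\setminus\{x:z\prec x\}$. ∎

### A.2. Proof of Theorem 1

Take $A_d$ from Lemma 2 with $\eta=2^{-d}$, so that (4) holds.

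(a) Let $B=\{z:f(z)\ne0,\ Q_z(f)=0\}$. By Lemma 3, $z\prec x$ for almost every $(z,x)\in B\times B$. By symmetry, $x\prec z$ for almost every such pair too. Hence $\mu(B)=0$.

(b) Let $w_d(z)=\mu\{x:\|A_dx\|>\|A_dz\|\}$. Lemma 3 and Fatou's lemma give, for almost every $z$,

$$\mathrm{bl}(z)\le\mu\{x:z\prec x\}\le\liminf_dw_d(z).$$

Now $1-w_d(Z)$ is the distribution function of $\|A_dZ\|$ evaluated at $\|A_dZ\|$, so $P\{w_d(Z)>q\}\le1-q$. Fatou's lemma again gives $P\{\mathrm{bl}(Z)>q\}\le1-q$. Finally, $\mathrm{bl}(Z_1,\dots,Z_m)\le\min_k\mathrm{bl}(Z_k)$, and the vertices are independent. ∎

### A.3. Proof of Theorem 2

(a) By Gram–Schmidt, choose $\beta_j$ in the given subspace such that the functions $h_j(x)=\langle x,\beta_j\rangle$ are orthonormal in $L^2(\mu)$. Put $\Gamma_d(z,x)=d^{-1}\sum_{j\le d}h_j(z)h_j(x)$, and let $d$ run through the powers of two. Then $E\Gamma_d(Z,X)^2=1/d$ is summable. So for almost every $z$, the linear subspace $\{x:\Gamma_d(z,x)\to0\}$ has full measure. By Lemma 1, such a $z$ is omnibus unless $\Gamma_d(z,z)\to0$.

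Let $R_d=\Gamma_d(Z,Z)$, so that $ER_d=1$. Apply Assumption 2 to $\sum_{j\le d}\gamma_j\beta_j$ and average over $\gamma\sim N(0,I_d)$. This gives

$$3d^2ER_d^2\le M_0E|\gamma|^4=M_0\,d(d+2).$$

In particular, the $R_d$ are uniformly integrable. If $\Omega_0$ is the event that $R_d\not\to0$, then

$$1=\lim_dE\{R_dI_{\Omega_0}\}\le\{M_0P(\Omega_0)/3\}^{1/2}.$$

(b) Let $P_d$ be the orthogonal projection whose kernel is spanned by $\psi_1,\dots,\psi_d$ and the subspace containing $W$. The law of $P_dG$ satisfies Assumption 1. Apply Lemma 2 to it with $\eta=2^{-d}$ to obtain $A_d'$, and put $A_d=A_d'P_d$. Then $A_dX=SA_dG$, so Lemma 3 applies.

Write $Z=W'+S'G'$. Almost surely, $Z\prec X$ if and only if $G'\prec G$. The latter is a tail event of the independent coordinate pairs of $(G,G')$. Its probability is at most $1/2$ by symmetry, and hence zero by Kolmogorov's zero–one law. Lemma 3 gives $\mathrm{bl}(Z)=0$ a.s.

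(c) If $z$ is outside the Cameron–Martin space, there are $\beta_d$ with $\langle z,\beta_d\rangle=1$ and $E\langle X,\beta_d\rangle^2\le2^{-d}$. Apply Lemma 1 to the subspace $\{x:\langle x,\beta_d\rangle\to0\}$.

If $z$ is inside it, the reflection $x\mapsto2z-x$ preserves null sets, by the Cameron–Martin theorem. Take a nonzero signed measure $\nu_0\ll\mu$ of total mass zero, carried by an open half-space with $z$ on its boundary. The sum of $\nu_0$ and its reflection has a nonzero density $f$, and $Q_z(f)=0$ by Proposition 1. ∎

### A.4. Proof of the lower bound in Theorem 3

Write $\xi_j(x)=\lambda_j^{-1/2}\langle x,\psi_j\rangle$, and let $\phi$ be the standard normal density. Fix a vertex $z$ whose scores $\zeta_j=\xi_j(z)$ satisfy $d^{-1}\sum_{j\le d}\zeta_j^2\to1$, as holds almost surely. Fix $\eta\in(0,1/4)$ and put

$$L=\log(1/\epsilon),\qquad K=\lceil\epsilon^{-1-3\eta}\rceil,\qquad J=\lceil\epsilon^{-2-3/(b-1)}\rceil .$$

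Constants $C,c>0$ may depend on $z$, $\eta$ and $(\lambda_j)$. All estimates hold for small $\epsilon$, uniformly over $f\in\mathcal F_\epsilon$. The Lipschitz condition and $\|f\|_2\le1$ give $\|f\|_4\le C$.

The plan is to approximate $f$ by an odd polynomial of degree about $K$ in the direction of $X-z$, and then apply (2). We begin with a trigonometric counterpart of the weighted Hermite truncation of Adcock et al. (2024).

**Lemma 4.** *There is a finite sum $g(x)=\sum_\omega c_\omega e^{i\langle\omega,x\rangle}$ with $\omega\in\mathrm{span}(\psi_1,\dots,\psi_J)$, $\|\omega\|\le K$, $\sum_\omega|c_\omega|\le e^K$ and $\|f-g\|_2=o(\epsilon)$.*

*Proof.* Let $r=4\sqrt L$, and let $\tau$ be the triangular wave of period $4r$ that equals the identity on $[-r,r]$. Put $f_0(\xi)=f(\sum_{j\le J}\lambda_j^{1/2}\tau(\xi_j)\psi_j)$. The Lipschitz condition gives

$$\|f-f_0\|_2^2\le\sum_{j>J}\lambda_j+C\,E\{\xi_1^2I(|\xi_1|>r)\}=O(\epsilon^3),\qquad\sum_{j\le J}\lambda_j^{-1}(\partial_jf_0)^2\le1\ \text{ a.e.}\tag{5}$$

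On the $4r$-periodic functions in $L^2(\phi)$, let $\pi_k$ be the orthogonal projection onto trigonometric polynomials of degree at most $k$. We claim that every periodic Lipschitz $h$ satisfies

$$\|h-\pi_kh\|_2\le\epsilon^{-\eta}(k+1)^{-1}\|h'\|_2,\qquad k\ge0.\tag{6}$$

For $k+1\le\epsilon^{-\eta}$ this follows from the Gaussian Poincaré inequality.

For larger $k$, note that the wrapped density $w=\sum_{j\in\mathbb Z}\phi(\cdot+4rj)$ lies between $\phi$ and $3\phi$ on $[-2r,2r]$. Hence $w\ge\epsilon^C$ and $w(t+y)\le3\min(e^{2r|y|},e^{2r^2})\,w(t)$. It follows that

$$\|h-h(\cdot-y)\|_2\le2|y|\min(e^{r|y|},\epsilon^{-16})\,\|h'\|_2 .$$

Fix a real Schwartz function $\rho$ with integral one and Fourier transform supported in $[-1,1]$. With $\delta=2r/(\pi k)$, the function $\int h(\cdot-\delta t)\rho(t)\,dt$ is a trigonometric polynomial of degree at most $k$. Its distance from $h$ is at most

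$$2\delta\|h'\|_2\int|t\rho(t)|\min(e^{r\delta|t|},\epsilon^{-16})\,dt\le C\delta\|h'\|_2 .$$

Here we used $r\delta\le\epsilon^{\eta/2}$ and split the integral at $|t|=\epsilon^{-\eta/2}$. This proves (6).

Let $\Delta_k=\pi_k-\pi_{k-1}$, with $\pi_{-1}=0$, and let $k_*=\lceil\epsilon^{-2}\rceil$. By (6),

$$\sum_k(k\wedge k_*)^2\|\Delta_kh\|_2^2=\sum_{k<k_*}(2k+1)\|h-\pi_kh\|_2^2\le\epsilon^{-3\eta}\|h'\|_2^2 .$$

Apply this in each coordinate and use (5). With $\Delta_{\mathbf k}=\bigotimes_{j\le J}\Delta_{k_j}$ and $\Lambda(\mathbf k)=\sum_j(k_j\wedge k_*)^2/\lambda_j$, we obtain

$$\sum_{\mathbf k}\Lambda(\mathbf k)\|\Delta_{\mathbf k}f_0\|_2^2\le\epsilon^{-3\eta}.$$

Let $K_0=\epsilon^{-1-2\eta}$, and let $g$ be the sum of the terms $\Delta_{\mathbf k}f_0$ with $\Lambda(\mathbf k)\le K_0^2$. Then $\|f_0-g\|_2^2\le\epsilon^{2+\eta}$.

Every retained index has all $k_j<k_*$, so $\sum_jk_j^2/\lambda_j\le K_0^2$. This gives $\|\omega\|\le K$ and, by Cauchy–Schwarz, $\sum_jk_j\le CK_0$. There are therefore at most $(J+1)^{CK_0}$ retained terms. Each depends on at most $CK_0$ coordinates, has at most $3^{CK_0}$ frequencies, and has norm at most 2. Since $w\ge\epsilon^C$, its Fourier coefficients are at most $\epsilon^{-CK_0}$. Thus $\sum|c_\omega|\le\epsilon^{-CK_0}\le e^K$. ∎

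**Step 1: recovering the distance from the direction.** Let $D=J^3$ and define

$$\ell(x)=-\frac{\sum_{D<j\le2D}\zeta_j\xi_j(x)}{\sum_{D<j\le2D}\zeta_j^2},\qquad X^*=z+\frac{X-z}{\ell(X-z)}.$$

The curve $X^*$ depends on $X$ only through $u(X-z)$. We have $\ell(X-z)=1+\ell(X)$ and $\|\ell\|\le\epsilon^{-C}$. The variable $\ell(X)$ is centered normal with variance at most $2/D$, and it is independent of $\xi=(\xi_1,\dots,\xi_J)$. So the event $\Omega=\{|\ell(X)|\le1/J,\ |\xi|^2\le2J\}$ satisfies $P(\Omega^c)\le Ce^{-cJ}$.

Condition on $\ell(X)$. On $\Omega$, the vector $\xi^*$ of the first $J$ scores of $X^*$ is an affine image of $\xi$ whose Jacobian lies between two positive constants. Also $|\xi^*-\xi|\le CJ^{-1/2}$, so $\big||\xi^*|^2-|\xi|^2\big|\le C$. A change of variables gives

$$E\{I_\Omega\,h(\xi^*)\}\le C\,Eh(\xi)\qquad\text{for all measurable }h\ge0.$$

Apply this to $h=|g-f_J|^2$, where $f_J$ is $f$ composed with the projection on the first $J$ coordinates. We have $\|f-f_J\|_2=o(\epsilon)$, and $|f_J(X^*)-f_J(X)|\le2\|X-z\|/J$ on $\Omega$. Off $\Omega$, use $|g|\le e^K$, $\|f\|_4\le C$ and $K=o(J)$. Together these give

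$$\|g(X^*)-f(X)\|_2=o(\epsilon).\tag{7}$$

**Step 2: changing the norm.** Put $B=KL^3$, $N=\lceil KL^4\rceil$ and $d=8N$. Let $A$ be the diagonal operator with entries $s_j=\{1+1/(d\lambda_{j\wedge d})\}^{1/2}$, so that $1\le s_j\le s_d$. Set

$$R=\|A(X-z)\|,\qquad U=A(X-z)/R,\qquad t=\ell(X-z)/R .$$

Let $\tilde Q$ be the right side of (2) with $U$ in place of $u(X-z)$.

After truncation to $p>d$ coordinates, $\tilde Q$ is given by (1) with $\gamma\sim N(0,A^2/s_d^2)$. The density of this law relative to $N(0,I_p)$ is at most

$$\prod_{j\le d}s_d/s_j\le\prod_{j\le d}(\lambda_j/\lambda_d)^{1/2}\le C^d(d^d/d!)^{b/2}\le e^{Cd}.$$

Letting $p\to\infty$ by dominated convergence gives $\tilde Q\le e^{Cd}Q_z(f)$. Hence, for odd $k$ and $v\in H$,

$$|E\{f(X)\langle v,U\rangle^k\}|\le k\|v\|^ke^{Cd}Q_z(f)^{1/2}.\tag{8}$$

The new norm makes $t$ well behaved. First, $R^2\ge d^{-1}\sum_{j\le d}(\xi_j-\zeta_j)^2$, which stochastically dominates $\chi^2_d/d$. Therefore $ER^{-4N}\le\prod_{i=1}^{2N}d/(d-2i)\le2^{2N}$. Since $N/D\to0$, we also have $\|\ell(X-z)\|_{4N}\le2$. Hölder's inequality gives $\|t\|_{2N}\le3$.

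Next, summing over dyadic blocks gives $\sum_{j>d}\lambda_j(1+\zeta_j^2)\le Cd\lambda_d$, and so $ER^2\le C$. Because $s_j^2\lambda_j\le\lambda_1+1$, Gaussian concentration yields $P(R>L/2)\le e^{-cL^2}$. Consequently,

$$P(t\notin[1/L,L])\le P(\Omega^c)+e^{-cL^2}+(3/L)^{2N}=o(\epsilon^4).\tag{9}$$

**Step 3: an odd function of the direction.** Choose two cutoff functions bounded by one in absolute value:

- $\chi_0$ is even, equals one on $[-1,1]$, and vanishes outside $[-2,2]$;
- $\chi_1$ is odd, equals one on $[1/L,L]$, and vanishes at $s$ unless $1/(2L)\le|s|\le2L$.

By convolving indicators with $K+1$ uniform densities, we can arrange that their derivatives of order $j\le K$ are at most $(CKL)^j$. Define the odd function

$$\Theta(y,s)=\chi_0(y)\chi_1(s)e^{iKy/s}.$$

With $y_\omega=\langle A^{-1}\omega,U\rangle/K\in[-1,1]$, we have

$$g^*:=\chi_1(t)\,g(X^*)=\sum_\omega c_\omega e^{i\langle\omega,z\rangle}\,\Theta(y_\omega,t).$$

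By (7), (9) and $\|f\|_4\le C$, we have $\|g^*-f(X)\|_2=o(\epsilon)$. Thus

$$|E\{f(X)g^*\}|\ge\epsilon^2/2.\tag{10}$$

**Step 4: reduction to odd moments.** For $(y,s)$ in the support of $\Theta$, we have $|e^{iKy/s'}|\le e^K$ on the complex disc $|s'-s|\le1/(16L^2)$. Cauchy's estimates and Leibniz's rule then bound $\partial_s^K\Theta$ by $(CKL^2)^K$. The same bound for $\partial_y^K\Theta$ is direct. Hence

$$|\hat\Theta(\alpha)|\le CL\min\{1,(CKL^2/|\alpha|)^K\},\qquad\int_{|\alpha|>B}|\hat\Theta(\alpha)|\,d\alpha\le e^{-2K}.$$

Since $\Theta$ is odd, Fourier inversion, suitably normalized, reads

$$\Theta(y,s)=i\int\hat\Theta(\alpha)\sin(\alpha_1y+\alpha_2s)\,d\alpha .$$

For $|\alpha|\le B$, we can write $\alpha_1y_\omega+\alpha_2t=\langle v,U\rangle$ with $\|v\|\le\epsilon^{-C}$ and $\|\langle v,U\rangle\|_{2N}\le4B$. Replace the sine by its Taylor polynomial of degree less than $N$. The error in $L^2$ is at most $(4B)^N/N!\le(4e/L)^N\le e^{-3K}$. By (8),

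$$|E\{f(X)\sin\langle v,U\rangle\}|\le e^{-3K}+\epsilon^{-CN}Q_z(f)^{1/2}.$$

Integrate over $\alpha$, sum over $\omega$, and compare with (10):

$$\epsilon^2/2\le2e^{-K}+\epsilon^{-CN}Q_z(f)^{1/2}.$$

Therefore $Q_z(f)\ge e^{-CNL}\ge\exp(-\epsilon^{-1-4\eta})$. Since $\eta$ can be arbitrarily small, the lower bound follows. ∎

### A.5. Proof of the upper bound in Theorem 3

Let $a$ be an integer, $k$ a large integer, and $r=\lfloor k/24\rfloor$. Let $\chi$ be the indicator of $[-3/4,3/4]$ convolved with $r$ uniform densities on $[-1/(4r),1/(4r)]$. Then $\chi$ equals one on $[-1/2,1/2]$, vanishes outside $[-1,1]$, and satisfies $|\chi'|\le k$ and $|\chi''|\le k^2$. Define

$$h(t)=k^{-2}\chi(t-a)\sin kt,\qquad f_{a,k}=h'(\xi_1)/\phi(\xi_1).$$

For fixed $a$, the Lipschitz constant of $f_{a,k}$ is bounded in $k$, and $\|f_{a,k}\|_2\asymp1/k$. Also $Ef_{a,k}=0$ and $E\{f_{a,k}I(\xi_1\le t)\}=h(t)$.

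The Fourier transform of each uniform density is at most $1/3$ in modulus at frequencies of size at least $k/2$. Hence $|\hat h(\omega)|\le2\cdot3^{-r}$ for $|\omega|\le k/2$, while $|\hat h|\le2$ everywhere.

Truncate to $p\ge2$ coordinates and fix $\gamma$ with nonzero entries. Then

$$\langle\gamma,X-z\rangle=\gamma_1\lambda_1^{1/2}\{\xi_1(X)-\xi_1(z)+W(X)-W(z)\},$$

where $W$ is linear in the remaining scores and $W(X)\sim N(0,\sigma^2)$ for some $\sigma$. Up to sign, the inner expectation in (1) is $(h*\phi_\sigma)(\xi_1(z)+W(z))$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. There are two cases.

- If $\sigma^2\ge1/k$, its modulus is at most $\int|\hat h(\omega)|e^{-\omega^2/(2k)}d\omega\le Ce^{-ck}$.
- If $\sigma^2<1/k$ and $|\xi_1(z)-a|\ge2$, Jensen's inequality bounds its mean square over $W(Z)$ by $P(|W(Z)-W(X)|\ge1)\le2e^{-k/4}$.

These bounds do not depend on $\gamma$ or $p$. Averaging over $\gamma$ and letting $p\to\infty$ gives

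$$E\{Q_Z(f_{a,k})\,I(|\xi_1(Z)-a|\ge2)\}\le Ce^{-ck}.$$

Markov's inequality and the Borel–Cantelli lemma now give the following, almost surely. For every integer $a$ at distance at least 2 from all the $\xi_1(Z_i)$, we have $\max_iQ_{Z_i}(f_{a,k})\le e^{-ck/2}$ for all large $k$. Fix such an $a$.

Subtracting $\xi_1E(f_{a,k}\xi_1)$ makes $f_{a,k}$ orthogonal to all continuous affine functions. The coefficient has modulus $|\hat h(0)|\le2\cdot3^{-r}$. By (2), $Q_z^{1/2}$ is a seminorm, and it is at most $\sqrt\pi\|\cdot\|_2$. So the signal remains exponentially small after the subtraction. Finally, divide by a constant to make the function 1-Lipschitz, and take $k=\lfloor c''/\epsilon\rfloor$ with $c''$ small. ∎

### A.6. Proof of Corollary 1

Let $\delta_n=n^{-1}\sum_i|\hat e_i-e_i|$. Replacing residuals by errors changes $T_{n,m}$ by at most $2\pi\delta_n(\delta_n+2n^{-1}\sum_i|e_i|)=o_P(c_n)$. Given the vertices, the result is a $U$-statistic with variance at most $2\pi^2(Ee^2)^2/n$. Hence

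$$T_{n,m}=\frac1m\sum_kQ_{Z_k}(f)+o_P(c_n).$$

The null statement follows at once, and part (a) follows from Theorems 1 and 2. For (b), Theorem 3 gives $\kappa(\epsilon_n)\ge\exp\{-(\log n)^{1-\eta^2}\}$, which is of larger order than $n^{-a}$. It also gives $\kappa(c'/\log n)<n^{-2}$ when $c'$ is small. ∎

### A.7. Proof of Proposition 2

Non-uniqueness from finitely many point sources is familiar in tomography (see Hamaker et al., 1980). The following version works in any dimension and uses a common-multiple argument of Ore's type.

**Lemma 5.** *Let $z_1,\dots,z_m$ lie in a linear subspace $V$. Let $\bar\mu\le\mu$ be a nonatomic measure that is equivalent to its images under $x\mapsto2x$ and under all translations by $V$. Then $\mathrm{bl}(z_1,\dots,z_m)\ge\bar\mu(H)$.*

*Proof.* The maps $x\mapsto2^ix+v$, with $i\in\mathbb Z$ and $v\in V$, form a group. Its real group algebra acts on finite signed measures by taking images. Put $Dx=2x$ and $D_kx=2x-z_k$.

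The maps $\tau_{ki}=D_k^{-i}D^i$, $0\le i\le m$, are translations. They generate a free abelian group, whose group algebra is an integral domain. In this domain the $m$ equations

$$\sum_{i=0}^m\tau_{ki}\,p_i=0,\qquad k=1,\dots,m,$$

have a nonzero solution $(p_0,\dots,p_m)$. The element $\rho=\sum_iD^ip_i$ is nonzero, because different $i$ give different dilation factors. For every $k$,

$$\rho=\sum_i(D_k^i-1)\,\tau_{ki}\,p_i .$$

Since $u(D_kx-z_k)=u(x-z_k)$, every measure of the form $\rho\sigma$ has image zero under each map $x\mapsto u(x-z_k)$.

Write $\rho=\sum_sc_sg_s$ with distinct maps $g_s$ and nonzero coefficients. Two distinct maps agree at no more than one point. So all but finitely many points of $H$ are covered by countably many balls $B_j$ such that, for each $j$, the sets $g_sB_j$ are disjoint.

The measures $\nu_j=\rho(I_{B_j}\bar\mu)$ are absolutely continuous with respect to $\bar\mu$ and have uniformly bounded variation. The density of $\nu_j$ is nonzero a.e. on $g_1B_j$. Let $t_j$ be i.i.d. uniform on $(0,1)$. By Fubini's theorem, the density of $\nu=\sum_j2^{-j}t_j\nu_j$ is almost surely nonzero $\bar\mu$-a.e. Then $f=d\nu/d\mu$ has $Q_{z_k}(f)=0$ for all $k$, and $\mu(f\ne0)\ge\bar\mu(H)$. ∎

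For (a), take $V=\mathbb R^p$ and $\bar\mu=\mu$.

For the other parts, let $\mu_t$ be the law of $SG_t$, and let $V_t=\{v:\sum_jt^{-2j}\langle v,\psi_j\rangle^2<\infty\}$. Each $\mu_t$ satisfies Assumption 1. It is equivalent to its image under doubling, because $S$ has a positive density on $(0,\infty)$. It is equivalent to its translates by $V_t$, by the Cameron–Martin theorem applied given $S$. Also, $G_s\in\bigcap_{t>s}V_t$ almost surely.

For (b), let $\theta^*$ be the largest value of $\theta$ among the vertices. Apply Lemma 5 with $V=\bigcap_{t>\theta^*}V_t$ and $\bar\mu=\int_{\theta^*}^1\mu_t\,dt$. This gives $\mathrm{bl}\ge1-\theta^*$, and $P(1-\theta^*>q)=(1-q)^m$.

For (c), fix $\beta\ne0$, and let $a\ge a'>0$ be the variances of $\langle G_{1/2},\beta\rangle$ and $\langle G_{1/4},\beta\rangle$. Since $M_0q>3$,

$$E\langle X,\beta\rangle^4\le M_0q^2a^2+3(1-q)a'^2\le M_0\{qa+(1-q)a'\}^2 .$$

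So Assumption 2 holds. With probability $(1-q)^m$, all vertices come from the second component and hence lie in $V_{1/2}$. Lemma 5 with $\bar\mu=q\mu_{1/2}$ shows that they are then not omnibus. ∎

## References

Adcock, B., Griebel, M., Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv preprint.

Barak, B., Dvir, Z., Wigderson, A., Yehudayoff, A. (2011). Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *Proc. STOC*.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Chen, F., Zhang, K., Zhang, Y., Liang, H. (2025). Goodness-of-fit test for generalized functional linear models via projection averaging. arXiv:2511.09886.

Cuesta-Albertos, J. A., Fraiman, R., Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.

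Cuesta-Albertos, J. A., García-Portugués, E., Febrero-Bande, M., González-Manteiga, W. (2019). Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. *Ann. Statist.* 47.

Dvir, Z., Hu, G. (2016). Sylvester–Gallai for arrangements of subspaces. *Discrete Comput. Geom.* 56.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* 22.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

García-Portugués, E., González-Manteiga, W., Febrero-Bande, M. (2014). A goodness-of-fit test for the functional linear model with scalar response. *J. Comput. Graph. Statist.* 23.

Hamaker, C., Smith, K. T., Solmon, D. C., Wagner, S. L. (1980). The divergent beam X-ray transform. *Rocky Mountain J. Math.* 10.

Kim, I., Balakrishnan, S., Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.* 48.

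Klartag, B. (2010). On nearly radial marginals of high-dimensional probability measures. *J. Eur. Math. Soc.* 12.

Lai, T., Zhang, Z., Wang, Y., Kong, L. (2021). Testing independence of functional variables by angle covariance. *J. Multivariate Anal.* 182.

Li, Z., Zhang, Y. (2020). On a projective ensemble approach to two sample test for equality of distributions. *Proc. ICML*.

Lyons, R. (2020). Strong negative type in spheres. *Pacific J. Math.* 307.

Rubin, B. (1999). Inversion and characterization of the hemispherical transform. *J. Anal. Math.* 77.

Schneider, R. (1970). Über eine Integralgleichung in der Theorie der konvexen Körper. *Math. Nachr.* 44.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

Zhang, Y., Zhu, L. (2024). Projective independence tests in high dimensions: the curses and the cures. *Biometrika* 111.

Zhu, L., Xu, K., Li, R., Zhong, W. (2017). Projection correlation between two random vectors. *Biometrika* 104.
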